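# The Sample Complexity of Commitment under Costly Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that must pay to see its state commits to a plan between looks. There are exponentially many plans, so existing analyses pay for commitment with a factor of the plan length or of the number of states. We show that the correct factor is set by the price of a look. Consider an MDP with $S$ states, $A$ actions, effective horizon $H$ and price $C\in[0,H]$. For small $\varepsilon$, the minimax number of simulator calls needed to find an $\varepsilon$-optimal policy is
$$\widetilde\Theta\Big(\frac{SAH^3}{\varepsilon^2}\big(1+\min\{C,S\}\big)\Big).$$
When a look costs about one step of reward, learning what to do and when to look is therefore no harder than learning a fully observed MDP, however long the optimal commitments are. If the agent also receives a free signal between looks, even one bit, the last factor becomes $1+S\min\{C,1\}$. Planning on the maximum-likelihood model attains both rates. The upper bounds follow from a theorem on general option classes with history-dependent termination, which we prove by chaining over time scales.

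---

Options let an agent make one decision and follow it for many steps (Sutton et al., 1999), and a deliberation cost gives it a reason to do so (Harb et al., 2018). Lefebvre & Durand (2026) asked how this saving trades off against model error. They studied two regimes: one where the model is estimated from data, and one where deliberation buys information that is hidden during an option. In the first, their estimation bound reaches accuracy $\varepsilon$ with $\widetilde O(SH^4L^2/\varepsilon^2)$ samples per state–action pair, where $L$ is the longest mean option duration.

We study the two regimes together. The model is unknown, and the state is revealed only when the agent pays. An option is then a sequence of actions, and there are $A^L$ of length $L$. A planner that searches among them can fit the noise in its model. The two standard remedies are expensive: estimating every transition distribution costs a factor $S$, and a union bound over sequences costs a factor $L$, which can be of order $H$. When blindness is imposed by an observation delay, such a factor is unavoidable (Lee & Jamieson, 2026).

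Blindness that the agent chooses behaves differently. If a near-optimal plan declines to look, a look at that moment is worth at most about $C$. This holds at every point of the plan, and it limits the variance that can depend on choices far ahead. Choices $\ell$ steps ahead involve about $\ell$ bits, but they affect a variance of only about $HC/\ell$ per step. The duration cancels from the product.

**Contributions** We turn this observation into a bound for any finite option class that is closed under interruption and resumption (Theorem 3.2). We then prove matching lower bounds against all adaptive learners (Theorem 4.1). Up to logarithms, and for $\varepsilon$ in the ranges of Corollary 4.2, the sample complexities are:

| Seen between looks | Minimax sample complexity |
|---|---|
| The full state (Azar et al., 2013) | $SAH^3/\varepsilon^2$ |
| Nothing | $SAH^3(1+\min\{C,S\})/\varepsilon^2$ |
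| A worst-case signal of one or more bits | $SAH^3(1+S\min\{C,1\})/\varepsilon^2$ |

## 1. Background

Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be an MDP with $S$ states, $A\ge2$ actions, known rewards $r(s,a)\in[0,1]$ and discount $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$. We write $P_{sa}f$ for the mean of $f$ under $P(\cdot\mid s,a)$. The symbol $\lesssim$ hides absolute constants. The notations $\widetilde O$ and $\widetilde\Theta$ also hide powers of $\log(SAH/\varepsilon\delta)$, where $\delta$ is the failure probability.

**Costly observation** A known sensor $\phi:\mathcal S\to\{1,\dots,b\}$ is read for free. At time $t$ the agent sees $\phi(s_t)$, may pay $C$ to *look* at $s_t$, and then acts. It must look at time $0$. Rewards are not observed separately from the sensor, so for $b=1$ the agent is blind between looks.

The value of a policy is its expected discounted reward minus its expected discounted payments. The supremum over all randomized history-dependent policies is $V^\star$. We take $C\in[0,H]$, since at $C=H$ no voluntary look is profitable.

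**Learning** A simulator call at $(s,a)$ returns an independent sample from $P(\cdot\mid s,a)$. A learner succeeds if it outputs a policy whose value is at least $V^\star-\varepsilon$ from every state. Let $N_b(\varepsilon)$ be the least budget of adaptively chosen calls with which some learner succeeds with probability $9/10$ on every instance with parameters $(S,A,H,C,b)$.

## 2. Commitment Loss and the Growth of an Option Class

### 2.1. Structure and Notation

**Definition 2.1** (Options). An option $o$ maps each state sequence $(s_0,\dots,s_k)$ to an action or to $\mathsf{stop}$. If it stops on a sequence, it stops on all extensions.

- It has *duration at most* $\ell$ if it stops whenever $k\ge\ell$. The empty option $\varnothing$ has duration $0$.
- Its *truncation* $o|\ell$ agrees with $o$ for $k<\ell$ and stops otherwise.
- Its *remainder* after $s$ is $(o/s)(s_1,\dots,s_k)=o(s,s_1,\dots,s_k)$.

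**Assumption 2.2** (Closed class). The class $\mathcal O$ is closed under truncations and remainders. For some integer $L\ge\max\{1,C\}$, all its options have duration at most $L$, and one of them always runs for exactly $L$ steps.

A meta-policy $\mu$ assigns to each state $s$ an option that does not stop at $s$. Whenever the running option stops, the agent pays $C$ and consults $\mu$. Write $V^\mu$ for the resulting value.

Let $V$ be the optimal value over $\mathcal O$, and let $u_o(s)$ be the value of finishing $o$ from $s$ and then acting optimally. These satisfy
$$
u_o(s)=\begin{cases}V(s)&o(s)=\mathsf{stop},\\ r(s,a)+\gamma P_{sa}u_{o/s}&o(s)=a,\end{cases}
\qquad V(s)=\max_{o:\,o(s)\ne\mathsf{stop}}u_o(s)-C. \tag{1}
$$
For every transition kernel we have (see Appendix A)
$$u_o\le V+C,\qquad -2H\le u_o\le H. \tag{2}$$

### 2.2. Commitment Loss

Let $\mathcal O^\phi_L$ consist of all options of duration at most $L$ that depend on states only through $\phi$. It satisfies Assumption 2.2 when $L\ge\max\{1,C\}$, and its meta-policies are valid policies under costly observation.

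Following Lefebvre & Durand (2026), we split the loss of a learned meta-policy $\hat\mu$ into a deliberation term and an estimation term:
$$V^\star-V^{\hat\mu}=(V^\star-V)+(V-V^{\hat\mu}).$$

**Lemma 2.3** (Deliberation cost). *For $\mathcal O=\mathcal O^\phi_L$, we have $0\le V^\star-V\le C\gamma^L/(1-\gamma^L)$.*

This is the analogue of their Lemma 2.5 for bounded durations (see Appendix A). The estimation term depends on how quickly the class grows with duration.

**Definition 2.4** (Commitment dimension). Let $\mathcal O_{<\ell}$ be the set of options in $\mathcal O$ of duration at most $\ell-1$. Put
$$D(\ell)=\min\{S,\log|\mathcal O_{<\ell}|\},\qquad \bar D=1+\min\{S,\log|\mathcal O|\}.$$
The commitment dimension is
$$\Gamma=1+\max_{\ell\ge1}\ \min\{1,C/\ell\}\,D(\ell).$$

A direct uniform bound would pay $\bar D$. The dimension $\Gamma$ discounts the complexity at duration $\ell$ by $C/\ell$.

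- For action sequences, $D(\ell)\le\ell\log A$, so $\Gamma\le1+\min\{S,C\log A\}$ for every $L$.
- For sequences of closed-loop skills from a set $\Pi$ with $|\Pi|\ge2$, one skill per step, $\Gamma\le1+C\log|\Pi|$.
- For every class, $\Gamma\le1+S\min\{C,1\}$.

## 3. Upper Bound from Chaining over Time

Let $\widehat P$ be the maximum-likelihood kernel built from $n\ge2$ samples per state–action pair. Let $\hat\mu$ be an optimal meta-policy over $\mathcal O$ for $\widehat P$. Put $\iota=\log(SALHn/\delta)$.

Run any meta-policy $\mu$ from a state $s_0$. Let $w_t$ be the option in force on arrival at $s_t$, with $w_0=\varnothing$.

- If $w_t$ stops at $s_t$, then $t$ is a *decision time*. We set $o_t=\mu(s_t)$ and define the *gap* $g_t=V(s_t)+C-u_{o_t}(s_t)\ge0$.
- Otherwise we set $o_t=w_t$ and $g_t=0$.

In both cases $a_t=o_t(s_t)$ and $w_{t+1}=o_t/s_t$. When the states evolve under a kernel $K$, we write $\langle y_t\rangle_K=\mathbb E\sum_{t\ge0}\gamma^ty_t$. Gaps always refer to the true values in (1).

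**Lemma 3.1** (Chaining over time). *Under Assumption 2.2 there is a number*
$$\alpha\lesssim\iota^{3/2}\sqrt{H^3\Gamma/n}+\iota^3H^2\bar D/n$$
*such that, with probability at least $1-\delta/2$, for all $\mu$, all $s_0$ and both $K\in\{P,\widehat P\}$,*
$$\big|\big\langle\gamma(\widehat P-P)_{s_ta_t}u_{w_{t+1}}\big\rangle_K\big|\le\alpha+\tfrac12\langle g_t\rangle_K .$$

The proof cuts the running option at the next multiple of $\ell$, for each dyadic $\ell$, and compares consecutive cuts (see Appendix B). The difference at scale $\ell$ belongs to a class of complexity $D(2\ell)$. For a near-optimal policy, (2) bounds its total variance along the trajectory by about $H^2C/\ell$.

**Theorem 3.2** (Estimation loss). *Under Assumption 2.2, with probability at least $1-\delta$,*
$$\|V-V^{\hat\mu}\|_\infty\lesssim\iota^3\Big(\sqrt{\frac{H^3\Gamma}{n}}+\frac{H^3\bar D}{n}\Big).$$
*If $n\ge c_0HS\iota$ for a suitable absolute constant $c_0$, the last term improves to $H^2\bar D/n$.*

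Duration enters the leading term only through logarithms and $\Gamma$. The proof must handle the dependence between $\widehat P$ and the values planned on it. The usual leave-one-out argument summarizes a state by one number, which is not enough here because a state can be visited with many different remainders. We use stability and a change of measure instead (see Appendix C).

**Corollary 3.3** (Sample complexity). *Let $0<\varepsilon\le H$ and $L=\max\{1,\lceil H\log(1+2C/\varepsilon)\rceil\}$. Planning on $\widehat P$ over $\mathcal O^\phi_L$ is $\varepsilon$-optimal with probability at least $1-\delta$ for some*
$$n=\widetilde O\Big(\frac{H^3(1+\min\{C,S\})}{\varepsilon^2}+\min\Big\{HS,\frac{H^4}{\varepsilon}\Big\}\Big)\quad\text{if }b=1,$$
$$n=\widetilde O\Big(\frac{H^3(1+S\min\{C,1\})}{\varepsilon^2}+\frac{H^2S}{\varepsilon}\Big)\quad\text{for every }b.$$

This follows by adding Lemma 2.3 and Theorem 3.2 (see Appendix D).

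## 4. Matching Lower Bounds

**Theorem 4.1** (Lower bounds). *There is an absolute constant $c$ such that the following hold for $S\ge12$, $A\ge4$ and $\lambda=\log(SA)$.*

*(i) If $\varepsilon\le H/(c\lambda^3)$, then*
$$N_1(\varepsilon)\ge\frac{SAH^3(1+\min\{C,S\})}{c\lambda^5\varepsilon^2}.$$

*(ii) If $b\ge2$, $S\le2^H$ and $\varepsilon\le\min\{C,1\}H/(c\lambda^3)$, then*
$$N_b(\varepsilon)\ge\frac{SAH^3(1+S\min\{C,1\})}{c\lambda^5\varepsilon^2}.$$

In the hard instances, a rare hidden event poses one of $d$ binary questions, each with a slightly biased answer (see Appendix E). A blind agent must recite all $d$ answers. Questions then stay open for about $d$ steps, and looking is unprofitable when $d\le C$. A one-bit sensor can announce the question in $\log_2d$ steps without revealing that a question has been posed, so $d$ can be of order $S$.

**Corollary 4.2** (Minimax rates). *Under the conditions of Theorem 4.1(i), if also $\varepsilon\le\max\{H/\sqrt S,1/H\}$, then*
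$$N_1(\varepsilon)=\widetilde\Theta\big(SAH^3(1+\min\{C,S\})/\varepsilon^2\big).$$
*Under the conditions of Theorem 4.1(ii),*
$$N_b(\varepsilon)=\widetilde\Theta\big(SAH^3(1+S\min\{C,1\})/\varepsilon^2\big).$$

In these ranges the first terms of Corollary 3.3 dominate, which proves the corollary. At $C=1$, one free bit changes the complexity from linear to quadratic in $S$. This is possible because the bit also improves the policy with which the learner must compete.

## 5. Related Work

**Deliberation costs** The question and the loss decomposition come from Lefebvre & Durand (2026). They use geometric, state-independent termination and prove upper bounds. We allow history-dependent termination with bounded duration, and we prove lower bounds as well. Comparing an option with its interruption goes back to Sutton et al. (1999).

**Costly observations** For $b=1$ our model is a version of the MDP with observation costs (Nam et al., 2021; Reisinger & Tam, 2022; Krale et al., 2023). Nam et al. learn by estimating the full dynamics before planning. Ryabchenko & Mou (2025) estimate action-sequence features in a more general linear model from $\widetilde O(d^3H^2/\varepsilon^2)$ transitions, with $d=SA$ in the tabular case. We know of no published minimax rate in terms of the price.

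**Imposed partial observability** The closest technical work is by Lee & Jamieson (2026), who improve on Chen et al. (2023). They show that an observation delay multiplies minimax regret by the square root of the delay or of the branching factor, whichever is smaller. Their upper bound uses a union bound over action queues, which corresponds to $\bar D$ here. For $b=1$ and $C=1$, replacing $\bar D$ by $\Gamma$ saves a factor of about $\min\{S,H\}$.

Two ideas in our lower bound are theirs: actions that spell a codeword, and a reduction from $\ell_1$-norm estimation. Moment matching for that problem is due to Lepski et al. (1999) and Cai & Low (2011). Our instances must also make looking unprofitable, and this determines the dependence on $C$.

**Generative models** For full observation, the minimax rate and the use of total variance appear in Azar et al. (2013). Agarwal et al. (2020) and Li et al. (2020) widened the range of $\varepsilon$ by leave-one-out arguments. We use an inequality of Bousquet et al. (2020), which builds on Feldman & Vondrák (2019).

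## 6. Conclusion

When an agent is free to interrupt its options, the leading statistical cost of commitment is controlled by the deliberation cost and the growth rate of the option class. For action sequences it is the price of a look, capped by the number of states. Planning on the maximum-likelihood model attains this rate.

**Limitations and future work** The bounds match only up to logarithms. For $b=1$ and $\varepsilon>\max\{H/\sqrt S,1/H\}$, we do not know whether the second term of Corollary 3.3 is necessary. The results count samples, and solving (1) directly takes time exponential in $L$ already for $b=1$. Finally, the simulator reveals states at no charge during training, so the results do not give the regret of an agent that pays for looks while it learns.

## A. Proof of Equation 2 and Lemma 2.3

Since $1-\gamma^\ell\ge\ell\gamma^\ell/H$,
$$\sum_{k\ge1}\gamma^{k\ell}=\frac{\gamma^\ell}{1-\gamma^\ell}\le\frac H\ell. \tag{3}$$

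The inequality $u_o\le V+C$ follows from (1), and $u_o\le H$ because $r\le1$. Repeating the option that always runs for $L$ steps gives $V\ge-C-CH/L\ge-2H$. Rewards are nonnegative, so induction on duration gives $u_o\ge-2H$. This proves (2).

For Lemma 2.3, take any policy. Insert an extra look whenever $L$ steps have passed without one, and ignore its result. The rewards are unchanged. The $k$-th extra look occurs no earlier than time $kL$, so the added cost is at most $C\sum_{k\ge1}\gamma^{kL}$.

The new policy is a randomized history-dependent meta-policy over $\mathcal O^\phi_L$. Its value is at most $V$, because stationary deterministic policies are optimal in a finite discounted SMDP. ∎

## B. Proof of Lemma 3.1

**Step 1: concentration.** We claim that, with probability at least $1-\delta/2$, every pair $(s,a)$ satisfies
$$\mathrm{KL}(\widehat P_{sa}\|P_{sa})\lesssim S\iota/n, \tag{4}$$
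$$|(\widehat P-P)_{sa}f|\lesssim\sqrt{\frac{\mathrm{Var}_{K_{sa}}(f)\,(1+D(\ell))\iota}{n}}+\frac{H(1+D(\ell))\iota}{n}. \tag{5}$$
Here (5) is claimed for all $\ell$, both $K\in\{P,\widehat P\}$, and all $f$ of the form $u_o$ or $u_o-u_{o'}$ with $o,o'\in\mathcal O_{<\ell}$.

Inequality (4) follows from the method-of-types bound $\Pr(\mathrm{KL}>x)\le(n+1)^Se^{-nx}$.

The functions $f$ do not depend on the data and are bounded by $3H$. There are at most $L+1$ distinct classes $\mathcal O_{<\ell}$. Bernstein's inequality, its empirical-variance form (Maurer & Pontil, 2009) and a union bound give (5) with $\log|\mathcal O_{<\ell}|$ in place of $D(\ell)$.

To obtain (5) with $S$ in place of $D(\ell)$, let $p,q$ be distributions and put $h^2=\sum(\sqrt p-\sqrt q)^2$. Write
$$q-p=2\sqrt p\,(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2.$$
Centering $f$ under $p$ and applying Cauchy–Schwarz gives $|(q-p)f|\le2h\sqrt{\mathrm{Var}_pf}+2h^2\|f\|_\infty$. The quantity $h^2$ is symmetric and is at most the KL divergence, so (4) completes the proof of (5).

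The rest of the argument is deterministic given (5). Fix $\mu$, $s_0$ and $K$, drop the subscript from $\langle\cdot\rangle_K$, and put $G=\langle g_t\rangle$.

**Step 2: total variance.** Let $\mathbb E_t$ and $\mathrm{Var}_t$ be conditional on the trajectory up to time $t$. Any adapted process with $|Y_t|\le3H$ satisfies
$$\gamma\langle\mathrm{Var}_tY_{t+1}\rangle\le\big\langle Y_t^2-(\gamma\mathbb E_tY_{t+1})^2\big\rangle\le6H\big\langle|\gamma\mathbb E_tY_{t+1}-Y_t|\big\rangle. \tag{6}$$
The first inequality uses $\gamma\langle Y_{t+1}^2\rangle\le\langle Y_t^2\rangle$ and $\gamma^2\le\gamma$.

**Step 3: the scales.** Let $\ell_0$ be the least power of two that is at least $\max\{1,C\}$. Put $\ell_j=2^j\ell_0$, up to the first $\ell_m\ge L$, and set $\ell_{m+1}=\infty$. There are $O(\iota)$ scales.

For finite $\ell$, let $\rho_\ell(t)\in\{0,\dots,\ell-1\}$ be the distance from $t$ to the first multiple of $\ell$ that is at least $t$. Define
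$$X^\ell_t=u_{w_t|\rho_\ell(t)}(s_t),\qquad X^\infty_t=u_{w_t}(s_t).$$
All these processes start at $V(s_0)$.

The option $w_{t+1}$ is known at time $t$, so $X^\ell_{t+1}$ is a known function of $s_{t+1}$. Let $P_t$ and $\widehat P_t$ average such functions under the two kernels at $(s_t,a_t)$. Put
$$e^\ell_t=\gamma(\widehat P_t-P_t)X^\ell_{t+1},\qquad E=\langle|e_t^{\ell_0}|\rangle+\sum_{j=0}^m\langle|e_t^{\ell_{j+1}}-e_t^{\ell_j}|\rangle.$$
The quantity in the lemma is $|\langle e^\infty_t\rangle|\le E$. It suffices to show that $E\le\alpha+G/2$.

**Step 4: drift at each scale.** Let $N_t$ indicate that $t$ is a decision time, let $r_t=r(s_t,a_t)$, and put
$$J^\ell_t=r_t-CN_t+\gamma P_tX^\ell_{t+1}-X^\ell_t.$$
By (1), $J^\infty_t=-g_t$. For finite $\ell$, (1) gives
$$r_t+\gamma P_tX^\ell_{t+1}=u_{o_t|(\rho_\ell(t+1)+1)}(s_t).$$
There are three cases.

- If $t$ is a decision time, then $X^\ell_t=V(s_t)$, and (2) gives $J^\ell_t\le0$.
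- If $t$ is not a decision time and $\ell$ divides $t$, then $t>0$ and $X^\ell_t=V(s_t)$. Now (2) gives $J^\ell_t\le C$.
- Otherwise $o_t=w_t$ and $\rho_\ell(t)=\rho_\ell(t+1)+1$, so $J^\ell_t=0$.

By (3), it follows that $\langle(J^\ell_t)_+\rangle\le CH/\ell$.

Let $\chi=1$ if the trajectory is run under $\widehat P$, and $\chi=0$ if it is run under $P$. Then
$$\gamma\mathbb E_tX^\ell_{t+1}-X^\ell_t=J^\ell_t+\chi e^\ell_t-r_t+CN_t. \tag{7}$$
The discounted sum of the left side telescopes to $-V(s_0)$. Hence at every scale
$$\langle J^\ell_t\rangle+\chi\langle e^\ell_t\rangle=\langle r_t-CN_t\rangle-V(s_0). \tag{8}$$

The right side of (8) does not depend on $\ell$. Comparing with $\ell=\infty$ gives $\langle J^\ell_t\rangle\ge-G-E$. Since $|x|=2x_+-x$,
$$\langle|J^\ell_t|\rangle\le2CH/\ell+G+E, \tag{9}$$
which also holds for $\ell=\infty$. Taking $\ell=\infty$ in (8) and using (2) also gives
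$$C\langle N_t\rangle\le3H+G+E. \tag{10}$$

**Step 5: summing the scales.** Apply (6) to $X^{\ell_0}$, using (7), (9), (10) and $C\le\ell_0$:
$$\langle\mathrm{Var}_tX^{\ell_0}_{t+1}\rangle\lesssim H(H+G+E).$$
For a difference of consecutive scales, the term $-r_t+CN_t$ in (7) cancels. Therefore
$$\big\langle\mathrm{Var}_t(X^{\ell_{j+1}}_{t+1}-X^{\ell_j}_{t+1})\big\rangle\lesssim H(CH/\ell_j+G+E).$$

The base process uses options in $\mathcal O_{<\ell_0}$. The $j$-th difference uses options in $\mathcal O_{<2\ell_j}$, including when $j=m$, because $\ell_m\ge L$. Definition 2.4 gives
$$1+D(\ell_0)\le2\Gamma,\qquad (C/\ell_j)(1+D(2\ell_j))\le2\Gamma.$$
For the first inequality, $D(\ell_0)=D(1)=0$ if $C\le1$, and $\ell_0<2C$ otherwise.

Apply (5) to each of the $O(\iota)$ terms of $E$, and use $\langle\sqrt{y_t}\rangle\le\sqrt{H\langle y_t\rangle}$. This yields
$$E\lesssim\iota\Big(\sqrt{\frac{\iota H^3\Gamma}{n}}+\sqrt{\frac{\iota H^2\bar D(G+E)}{n}}+\frac{\iota H^2\bar D}{n}\Big).$$
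By the AM–GM inequality, the middle term with its prefactors is at most $(G+E)/3+O(\iota^3H^2\bar D/n)$. Since $E$ is finite, rearranging gives $E\le\alpha+G/2$. ∎

## C. Proof of Theorem 3.2

Work on the event (4)–(5). Hats denote values and gaps computed from $\widehat P$. Let $\mu^\star$ be optimal for $P$, so that its true gaps vanish. Equation (8) with $\ell=\infty$ gives, for every $\mu$ and every starting state,
$$V-V^\mu=\langle g_t\rangle_P,\qquad \widehat V^\mu-V=-\langle g_t\rangle_{\widehat P}+\big\langle\gamma(\widehat P-P)_{s_ta_t}u_{w_{t+1}}\big\rangle_{\widehat P}. \tag{11}$$

**The case $n\ge c_0HS\iota$.** Apply Lemma 3.1 to (11). With $\mu^\star$ we get $\widehat V\ge V-\alpha$. With $\hat\mu$ we get $\widehat V-V\le\alpha-\frac12\langle g_t\rangle_{\widehat P}$. Hence $\hat\mu$ satisfies $\langle g_t\rangle_{\widehat P}\le4\alpha$ from every state.

Run $\hat\mu$, ending the trajectory with probability $1-\gamma$ after each step. Let $T$ be the undiscounted sum of its gaps, so that $T$ has mean $\langle g_t\rangle_K$ under $K$. Under $\widehat P$, Markov's inequality gives $\Pr(T>16\alpha)\le1/4$.

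By the chain rule and (4), the KL divergence between the two trajectory laws is at most $H\max_{s,a}\mathrm{KL}(\widehat P_{sa}\|P_{sa})\le1/8$, provided $c_0$ is large. Pinsker's inequality then gives $\Pr(T>16\alpha)\le1/2$ under $P$, from every state.

Split the trajectory just before the decision whose gap first takes the sum above $16\alpha$. By the strong Markov property,
$$\|V-V^{\hat\mu}\|_\infty\le16\alpha+\tfrac12\|V-V^{\hat\mu}\|_\infty.$$
The loss is therefore at most $32\alpha$. This proves both claims when $n\ge c_0HS\iota$.

**The case $n<c_0HS\iota$.** The loss never exceeds $H+CH\le2H^2$, which already gives the first claim if $\log|\mathcal O|\ge S$. Assume from now on that $\bar D=1+\log|\mathcal O|$.

Exchanging the two kernels in (11) gives
$$V^\mu-\widehat V=-\langle\hat g_t\rangle_P-\big\langle\gamma(\widehat P-P)_{s_ta_t}\hat u_{w_{t+1}}\big\rangle_P.$$
Here $\hat g_t\ge0$ for $\mu^\star$ and $\hat g_t=0$ for $\hat\mu$. Subtract the identity for $\hat\mu$ from the identity for $\mu^\star$. Replace $\hat u$ by $u$, at a cost per step of at most
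$$\eta=\max_{s,a,o}|(\widehat P-P)_{sa}(\hat u_o-u_o)|.$$
Lemma 3.1 with $K=P$ gives $V-V^{\hat\mu}\le2\alpha+\frac12(V-V^{\hat\mu})+2H\eta$. Thus
$$\|V-V^{\hat\mu}\|_\infty\le4\alpha+4H\eta. \tag{12}$$

We bound $\eta$ using the following result.

> **Theorem** (Bousquet et al., 2020). Let $Z_1,\dots,Z_n$ be independent, and let $\psi_1,\dots,\psi_n$ be functions of them. Suppose that $|\mathbb E[\psi_i\mid Z_i]|\le M$, that $\mathbb E[\psi_i\mid(Z_j)_{j\ne i}]=0$, and that changing any one $Z_j$ with $j\ne i$ changes $\psi_i$ by at most $\beta$. Then for $q\ge2$,
> $$\Big\|\sum_i\psi_i\Big\|_{L^q}\le12\sqrt2\,qn\beta\lceil\log_2n\rceil+4M\sqrt{qn}.$$

After substituting for $V$, equation (1) is a $\gamma$-contraction for the table $(u_o(s))_{o,s}$. The tables of any two kernels therefore satisfy
$$\|u^K-u^{K'}\|_\infty\le H\max_{s,a,o}|(K-K')_{sa}u^{K'}_o|. \tag{13}$$

Let $Z_i$ collect the $i$-th sample of every pair, and put $q=2+\log(2SA|\mathcal O|/\delta)$. By (2) and (13), changing one $Z_i$ changes $\hat u$ by at most $3H^2/n$. By (13) and Hoeffding's inequality, $\mathbb E\|\hat u-u\|_\infty\lesssim H^2\sqrt{q/n}$.

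Fix $(s,a,o)$ and define
$$f_i=\mathbb E[\hat u_o-u_o\mid(Z_j)_{j\ne i}],\qquad\psi_i=f_i(Z_i(s,a))-P_{sa}f_i.$$
The theorem applies with $\beta=6H^2/n$ and $M\lesssim H^2\sqrt{q/n}$. Moreover, $\frac1n\sum_i\psi_i$ is within $6H^2/n$ of $(\widehat P-P)_{sa}(\hat u_o-u_o)$.

Markov's inequality for the $q$-th moment and a union bound give $\eta\lesssim H^2q\log(n)/n$ with probability at least $1-\delta/2$. Since $q\lesssim\bar D\iota$, substitution into (12) finishes the proof. ∎

## D. Proof of Corollary 3.3

We have $L\ge C$, because $\log(1+2x)\ge x$ on $[0,1]$. We also have $L\le1+2CH/\varepsilon$ and $L=\widetilde O(H)$. Lemma 2.3 gives
$$V^\star-V\le C/(e^{L/H}-1)\le\varepsilon/2.$$
By Theorem 3.2, the estimation loss is at most $\varepsilon/2$ for some
$$n=\widetilde O\Big(\frac{H^3\Gamma}{\varepsilon^2}+\min\Big\{HS+\frac{H^2\bar D}{\varepsilon},\ \frac{H^3\bar D}{\varepsilon}\Big\}\Big).$$

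For $b=1$, we have $\Gamma\le1+\min\{S,C\log A\}$ and $\bar D\le1+\min\{S,(L+1)\log A\}$. The first bound on $L$ gives $H^2\bar D/\varepsilon=\widetilde O(H^3(1+\min\{C,S\})/\varepsilon^2)$. The second gives $H^3\bar D/\varepsilon=\widetilde O(H^4/\varepsilon)$.

For general $b$, use $\Gamma\le1+S\min\{C,1\}$, $\bar D\le1+S$ and $HS\le H^2S/\varepsilon$. ∎

## E. Proof of Theorem 4.1

### E.1. Two statistical lemmas

**Lemma E.1** (Search). *Each of $M$ sites has $B\ge2$ random streams. At each site, independently, one uniformly chosen stream is special. Given these choices the streams are independent, with law $Q_1$ if special and $Q_0$ otherwise. Suppose that the laws of the first $\lfloor n_0\rfloor$ terms under $Q_0$ and $Q_1$ are within total variation $1/8$. If a learner reads at most $N$ terms, reading each stream in order, and identifies each site's special stream with probability at least $4/5$, then $N\ge MBn_0/160$.*

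*Proof.* Some site receives at most $N/M$ reads in expectation. Halt the learner if it tries to exceed $N'=20N/M$ reads there. It still succeeds at that site with probability at least $3/4$.

Let $\Pr_a$ be the law of the halted run when stream $a$ of that site is special, and $\Pr_0$ the law when none is. Coupling the first $\lfloor n_0\rfloor$ terms of stream $a$ gives
$$\Pr\nolimits_a(\text{output }a)\le\Pr\nolimits_0(\text{output }a)+\Pr\nolimits_0(a\text{ is read more than }n_0\text{ times})+\tfrac18.$$
At most $N'/n_0$ streams are read more than $n_0$ times. Averaging over $a$ gives $\frac34\le\frac12+N'/(Bn_0)+\frac18$. ∎

**Lemma E.2** (Moment matching). *Let $d\ge2$, let $p,\tau\in(0,1]$, and let $k$ be the least even integer with $2^k\ge16d$. For $j\in\{0,1\}$, generate a stream with law $Q_j$ as follows.*

- *Draw independent $\theta_i=\sin(2\pi(U_i+j/2)/k)$ for $1\le i\le d$, with $U_i$ uniform on $\{0,\dots,k-1\}$.*
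- *Given $\theta$, each term independently equals "stay" with probability $1-p$, and equals $(i,\sigma)$ with probability $p(1+\sigma\tau\theta_i)/(2d)$, for $\sigma=\pm1$.*

*Then $m_j=\mathbb E_{Q_j}|\theta_i|$ satisfies $m_1-m_0\ge\pi/k^2$, and the total variation condition of Lemma E.1 holds with $n_0=d/(4p\tau^2)$.*

*Proof.* Summing the sines gives $m_0=\frac2k\cot\frac\pi k$ and $m_1=\frac2k\csc\frac\pi k$. Their difference is $\frac2k\tan\frac{\pi}{2k}\ge\pi/k^2$.

For $t<k$, the function $\sin^t$ is a trigonometric polynomial of degree less than $k$. Its average over $k$ equally spaced points does not depend on their shift. The two laws of $\theta_i$ therefore have equal moments of every order below $k$.

Condition on which of the first $\lfloor n_0\rfloor$ terms carry each index. This information has the same law under $Q_0$ and $Q_1$. Let $n_i$ terms carry index $i$. The signs belonging to different indices are independent.

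Relative to uniform signs, those belonging to $i$ have density $\mathbb E\prod_{l\le n_i}(1+\sigma_l\tau\theta_i)$. Expand the product and use the orthogonality of the sign monomials. By Cauchy–Schwarz, the total variation between the two laws of these signs is at most
$$\Big(\sum_{t\ge k}\binom{n_i}{t}\tau^{2t}\Big)^{1/2}.$$
Since $\mathbb E\binom{n_i}{t}\le(n_0p/d)^t$, Jensen's inequality bounds its mean by $(\sum_{t\ge k}4^{-t})^{1/2}\le2\cdot2^{-k}$. The sum over $i$ is at most $1/8$. ∎

### E.2. A common template

Each instance has $M$ sites and $B$ *draw* actions. A draw at a site keeps the agent there with probability $1-p$. Otherwise the agent leaves and never returns. The outcomes of each site–draw pair form one stream, distributed as in Lemma E.1. All other transitions are known.

After leaving, the agent may pass through *hidden* states before being absorbed as *good*, *bad* or *neutral*. The reward is $1$ in good states, $0$ in bad states and $1/2$ elsewhere. Spare states are neutral, and spare actions duplicate an existing action. Given the bias parameter $\tau$, the *score* of a policy started at a site is
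$$\frac{\text{value}-(H/2-C)}{H\tau/2}.$$

**Looks do not help.** In each instance the sensor readings can be drawn in advance. We will verify the following property.

> (∗) Given the readings, and given that the agent is at the site at time $t$, the probability of being in a hidden state at any fixed later time is at most $C/H$, for every fixed action sequence.

The *default* of a policy makes no look after time $0$, and acts as the policy would if every look returned the site. We claim that its value is at least that of the policy.

Fix the policy's internal randomness and the readings. Let $0=t_0<t_1<\cdots$ be the look times when every look returns the site. The policy and its default act identically until a look returns something else. If that state is absorbed, their later rewards agree. If it is hidden, the policy gains at most $H$ from that time on.

Given that the agent is at the site at $t_j$, the next look costs $\gamma^{t_{j+1}}C$. By (∗), its expected gain is at most $\gamma^{t_{j+1}}(C/H)H$. Summing over $j$ proves the claim.

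**Good policies identify the special draw.** Fix a site with special draw $a^\star$. Put $\nu=m_1-m_0$, and let $m(a)=m_1$ for $a=a^\star$ and $m(a)=m_0$ otherwise. We will assign weights $\omega_a\ge0$ to every look-free policy, averaging over its internal randomness. The weights do not depend on the unknown parameters, and $\sum_a\omega_a\le\kappa$ for a known $\kappa$.

We will show that, with probability at least $9/10$ over the parameters, every look-free policy satisfies
$$\text{score}\le\sum_am(a)\omega_a+\frac{\kappa\nu}8,\qquad\text{and}\qquad\text{optimal score}\ge m_1\kappa-\frac{\kappa\nu}8. \tag{14}$$

Set $\tau=16\varepsilon/(H\kappa\nu)$, so that a loss of $\varepsilon$ is a loss of $\kappa\nu/8$ in score. By (14), the default of an $\varepsilon$-optimal policy satisfies
$$m_1\kappa-\frac{2\kappa\nu}{8}\le m_0\kappa+\nu\omega_{a^\star}+\frac{\kappa\nu}{8}.$$
Hence $\omega_{a^\star}\ge5\kappa/8$, and $a^\star$ has the largest weight. A successful learner thus identifies each site's special draw with probability at least $4/5$. By Lemma E.1, its budget satisfies
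$$N\ge MBn_0/160. \tag{15}$$

### E.3. Three instances

**Instance 0: no hidden states.** Take a constant sensor, $M=S-2$, $B=A$ and $p=1/H$. A draw leads directly to good or bad, with probabilities $p(1\pm\tau)/2$ if it is special and $p/2$ otherwise. Property (∗) is trivial.

Put $\omega_a=\sum_tp(1-p)^t\gamma^{t+1}\mathbf 1\{a_t=a\}$. The score equals $\omega_{a^\star}$, so (14) holds with $m_0=0$, $m_1=1$ and $\kappa=\gamma/(1+\gamma)\ge1/3$. The hypothesis on $\varepsilon$ ensures $\tau\le1$.

The KL divergence per term is at most $p\tau^2$, so Pinsker's inequality permits $n_0=1/(32p\tau^2)$. By (15), for every $C$ and $b$,
$$N_b(\varepsilon)\gtrsim SAH^3/\varepsilon^2. \tag{16}$$

**Instance 1: no signal.** Let $d=\lfloor\min\{C,S/8\}\rfloor$, and let $c_1$ be a large absolute constant. If $d<c_1\lambda^5$, then (16) already proves (i). Otherwise take $M=\lfloor S/4\rfloor$, $B=A-2$, $p=1/H$ and the streams of Lemma E.2. The two remaining actions are *answers* $\pm1$, which leave a site unchanged.

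Each pair $(i,\sigma)$ has a *waiting* and a *counting* hidden state. The instance therefore uses $M+4d+3\le S$ states. The outcome $(i,\sigma)$ of a draw leads to the waiting state $(i,\sigma)$. Hidden states evolve as follows.

- A draw sends a counting state to neutral. It sends a waiting state to neutral with probability $1/d$, and otherwise leaves it unchanged.
- If $i>1$, an answer sends either state $(i,\sigma)$ to the counting state $(i-1,\sigma)$.
- If $i=1$, an answer leads to good if it equals $\sigma$, and to bad otherwise.

A hidden state created by one draw survives $j$ further draws with probability at most $(1-1/d)^j$. The probability of being hidden is thus at most $pd\le C/H$, which is (∗).

Fix an action sequence. Conditional on the index being $i$, let $\omega_{a,i}$ be the expectation of $\gamma^T$ on the event that the agent leaves through draw $a$ and reaches good or bad, where $T$ is the time of arrival there. These weights do not depend on $\theta$. They are nonincreasing in $i$, and $\sum_a\omega_{a,1}\le1$. Since $\sigma$ has conditional mean $\tau\theta_{a,i}$,
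$$\text{score}\le\frac1d\sum_{a,i}\omega_{a,i}|\theta_{a,i}|. \tag{17}$$
Equality holds if every draw is $a^\star$ and the $i$-th answer in every run of answers is the sign of $\theta_{a^\star,i}$.

Put $\omega_a=\frac1d\sum_i\omega_{a,i}$, and let $\kappa$ be the supremum of $\sum_a\omega_a$ over all sequences. This sum depends only on which steps are draws and which are answers.

To bound $\kappa$ from below, alternate $d$ draws with $d$ answers. Draw number $j\ge0$ is the exit with probability $p(1-p)^j$. The resulting question survives with probability at least $1/e$, and it is resolved by time $2j+2d$. Using $d\le H$ and $\gamma^H\ge1/4$,
$$\kappa\ge\frac{\gamma^{2d}}{e}\cdot\frac{p}{1-\gamma^3}\ge\frac1{48e}.$$

Let $\zeta=\kappa\nu/8\gtrsim\lambda^{-2}$. By Hoeffding's maximal inequality, with probability at least $1-2Ae^{-2\zeta^2d}\ge9/10$,
$$\Big|\sum_{i\le j}\big(|\theta_{a,i}|-m(a)\big)\Big|\le\zeta d\qquad\text{for all }a\text{ and all }j\le d.$$
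Summation by parts shows that the right side of (17) is then within $\zeta$ of $\sum_am(a)\omega_a$. Together with the equality case, this proves (14).

Finally, $\tau\lesssim\varepsilon\lambda^2/H$, so $\tau\le1$ when $c$ is large. Equation (15) gives $N_1(\varepsilon)\gtrsim SAH^3d/(\lambda^4\varepsilon^2)$, which proves (i).

**Instance 2: one bit.** Let $d=2^h$ be the largest power of two not exceeding $S/8$. If $d<c_1\lambda^5$, then (16) proves (ii). Otherwise take
$$M=\lfloor S/8\rfloor,\qquad B=\lfloor A/2\rfloor,\qquad p=\frac{\min\{C,1\}}{hH},$$
and the streams of Lemma E.2, with indices written as $h$-bit strings. An action is now a pair consisting of a draw and an answer.

Each site, and each of the good and bad classes, consists of two states labelled by a bit. The label is resampled uniformly at every step, and the sensor shows it.

A hidden state is a pair $(z,\sigma)$, where $z$ is a nonempty string of at most $h$ bits. The sensor shows the first bit of $z$. The outcome $(i,\sigma)$ of a draw leads to the hidden state $(i,\sigma)$, and each step deletes the first bit. When one bit remains, the next state is good if the current answer equals $\sigma$, and bad otherwise. This uses at most $2M+4d+4\le S$ states.

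The index is uniform, so the readings $y_1,y_2,\dots$ are independent uniform bits. They are also independent of the geometric exit time. Hidden states last $h$ steps, so the probability in (∗) is at most $ph\le C/H$.

If the agent exits at time $t$, the index is $I_t=(y_{t+1},\dots,y_{t+h})$ and the answer is tested at time $t+h$. A look-free policy with draws $a_t$ and answers $v_t$ therefore has
$$\text{score}=\sum_tp(1-p)^t\gamma^{t+h+1}\,\mathbb E[\theta_{a_t,I_t}v_{t+h}].$$

Put $\omega_a=\sum_tp(1-p)^t\gamma^{t+h+1}\Pr(a_t=a)$. The draw $a_t$ is independent of $I_t$, so the score is at most $\sum_a\omega_a\|\theta_a\|_1/d$. Equality holds for the policy that always draws $a^\star$ and answers with the sign of $\theta_{a^\star,I_t}$ at time $t+h$.

The hypothesis $S\le2^H$ gives $h+1\le H$. Hence, for every policy,
$$\sum_a\omega_a=\kappa:=\frac{p\gamma^{h+1}}{1-\gamma(1-p)}\ge\frac{pH}{8}.$$

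By Hoeffding's inequality, with probability at least $1-2Ae^{-\nu^2d/32}\ge9/10$, every $\|\theta_a\|_1/d$ is within $\nu/8$ of $m(a)$. This proves (14).

Finally, $\tau\lesssim\varepsilon\lambda^2/(pH^2)$, so the hypothesis on $\varepsilon$ gives $\tau\le1$ when $c$ is large. By (15),
$$N_b(\varepsilon)\gtrsim\frac{SA\,d\,pH^4}{\lambda^4\varepsilon^2}\gtrsim\frac{S^2AH^3\min\{C,1\}}{\lambda^5\varepsilon^2}.$$
Combining this with (16) proves (ii). ∎
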